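# Ranking from Few Stochastic Pairwise Preferences: Optimal Rates for Placing Most of the Top Cycle at the Top

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ranking of $n$ items from noisy comparisons of randomly drawn pairs, when preferences may contain cycles. Rajkumar, Ghoshal, Lim and Agarwal (2015) gave algorithms that put the top cycle first, with guarantees that need at least quadratically many comparisons. We determine what can be achieved with fewer.

Suppose that each pair is drawn with probability at least $\mu_{\min}$, and that members of the top cycle beat non-members with probability at least $\frac12+\gamma$, for a given $\gamma$. The other preferences are arbitrary, and the size $k$ of the top cycle is unknown. We ask that, with probability $1-\delta$, fewer than $h$ of its members fall outside the first $k$ positions. The worst-case sample complexity of this task is
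$$\Theta\Big(\frac1{\mu_{\min}\gamma^2}\Big(\frac1h+\frac{\ln(1/\delta)}{h^2}\Big)\Big)$$
for $h\le (n-2)/32$, $\gamma\le\frac14$ and $\delta\le\frac18$. The optimal rate is attained by a Gibbs sampler that is not known to be efficient. We also give a polynomial-time algorithm that loses only a factor $O(\ln^2(8n/h))$. For uniform sampling and fixed $\gamma$, $\epsilon$ and $\delta$, it misses fewer than $\epsilon n$ members using $O(n)$ comparisons.

## 1. Introduction

When pairwise preferences contain cycles, no ranking agrees with all of them. One can still ask that a set of items which beats everything outside it be ranked first. The smallest such set is the top cycle.

Rajkumar et al. (2015) showed that three algorithms achieve this from randomly sampled comparisons: Matrix Copeland (MC), Unweighted Markov (UM) and Parametrized Markov (PM). Their analysis estimates every entry of the preference matrix accurately. It therefore says nothing when most pairs have never been compared.

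We give a guarantee that varies with the sample size. Its case $h=1$ is exact recovery, and for larger $h$ it extends down to linearly many comparisons. Table 1 summarizes the results.

| Algorithm | Members missed | Comparisons | Polynomial time |
|---|---|---|---|
| MC, UM, PM (existing analysis) | none | order $n^2\ln n/\gamma^2$ or more | yes |
| Gibbs Ranking (Corollary 3) | fewer than $h$ | $O(n^2/(h\gamma^2))$ | not known |
| Multiscale Semidefinite (Theorem 6) | fewer than $h$ | $O(n^2\ln^2(8n/h)/(h\gamma^2))$ | yes |
| Any algorithm (Theorem 4) | fewer than $h$ | $\Omega(n^2/(h\gamma^2))$ | |

*Table 1. Uniform sampling, margin $\gamma\le\frac14$ and failure probability $\frac18$. The lower bound assumes $h\le(n-2)/32$.*

Both new algorithms take a lower bound on the margin as input. Neither needs the sampling distribution or the size of the top cycle. The main technical contribution is the polynomial-time algorithm. It has to detect a bias of size $\gamma$ across an unknown cut, while the preferences on either side may be much stronger and arbitrarily cyclic.

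**Organization.** Section 2 gives definitions and Section 3 reviews earlier work. Section 4 shows that MC can fail on sparse samples. Sections 5–7 state our results, which are proved in Appendix A.

## 2. Preliminaries

Let $\mathbf P\in[0,1]^{n\times n}$ be a preference matrix, where $p_{ij}$ is the probability that $j$ is preferred to $i$. We have $p_{ii}=0$, and for $i\ne j$ we have $p_{ij}+p_{ji}=1$ and $p_{ij}\neq\frac12$. Write $i\succ j$ if $p_{ji}>\frac12$.

The sample consists of $m$ independent comparisons. Each draws a pair $\{i,j\}$ with probability $\mu_{ij}$ and then draws its winner according to $\mathbf P$. We assume $\mu_{\min}=\min_{i<j}\mu_{ij}>0$. The entry $\hat p_{ij}$ of the empirical matrix $\hat{\mathbf P}$ is the fraction of comparisons of $\{i,j\}$ won by $j$, or $0$ if there are none. A permutation $\sigma$ places item $i$ in position $\sigma(i)$, with position 1 at the top.

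**Definition 1 (Dominant set).** A nonempty set $A\subseteq[n]$ with complement $B$ is *dominant* if $a\succ b$ for every *cross pair* $(a,b)\in A\times B$. The *margin* of a cross pair is $p_{ba}-\frac12$, and the margin of $A$ is the least margin of a cross pair. The *top cycle* $\mathrm{TC}(\mathbf P)$ is the smallest dominant set.

Throughout, $k=|A|$, and we exclude the trivial case $k=n$. We measure error by
$$\mathrm{miss}_A(\sigma)=|\{a\in A:\sigma(a)>k\}|,\qquad \mathrm{inv}_A(\sigma)=|\{(a,b)\in A\times B:\sigma(b)<\sigma(a)\}|.$$
Both vanish exactly when $A$ is at the top. The first $k$ positions contain $\mathrm{miss}_A(\sigma)$ members of $B$, so
$$\mathrm{inv}_A(\sigma)\ge \mathrm{miss}_A(\sigma)^2.\tag{1}$$
For $\gamma\in(0,\frac12)$, put $\rho=\sqrt{1-4\gamma^2}$ and $I=1-\rho$. Note that $I\ge2\gamma^2$.

## 3. Related Work and Existing Results

**Preferences with cycles.** The closest results are Theorems 6, 8 and 11 of Rajkumar et al. (2015), which show that MC, UM and PM rank the top cycle first. Their proofs use the event that every entry of $\hat{\mathbf P}$ is within half a margin of its true value. Under uniform sampling this takes, in general, order $n^2\ln(n/\delta)/\gamma^2$ comparisons.

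Saad et al. (2026) study the identification of a Condorcet winner from adaptively chosen pairs. Computing the top cycle itself takes $\Omega(n^2)$ queries even without noise (Maiti & Dey). This does not conflict with our bounds, since a ranking need not say where the top cycle ends.

**Approximate recovery.** Shah & Wainwright (2018) treat Hamming error for the top $k$ items, where items are ordered by average winning probability. That order need not put the top cycle first. Work on noisy sorting assumes an underlying total order (Braverman & Mossel, 2008; Klein et al., 2011; Mao et al., 2018; Geissmann et al., 2025). In that setting Mao et al. obtain the minimax Kendall tau rate $n^3/(m\gamma^2)$. Makarychev et al. (2013) approximate the feedback arc set objective in a semi-random model. We know of no earlier optimal rate for approximately placing a dominant set with arbitrary preferences on both sides.

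**Techniques we borrow.**

- Sampling from an exponentially weighted distribution is classical (Mallows, 1957; Catoni, 2007).
- Refinement on shrinking windows appears in Klein et al. (2011) and Geissmann et al. (2025). Approximate splitting goes back to Ajtai et al. (1983).
- Relaxing the family of all plausible solutions is an idea from list-decodable estimation (Charikar et al., 2017; Karmalkar et al., 2019).
- Uneven samples are reweighted by Cheng & Ge (2018) and Yang et al. (2024).
- For sparse random matrices, we discard high-degree vertices as in Feige & Ofek (2005), and use a Grothendieck-type inequality as in Guédon & Vershynin (2016).

## 4. Performance of the Matrix Copeland Algorithm on Sparse Samples

MC ranks items by the number of opponents they beat in $\hat{\mathbf P}$. On sparse samples this number reflects the strength of preferences as well as their direction.

**Example 1 (MC can miss a quarter of the top cycle).** Let $\mu$ be uniform, $n$ even, and $A=\{1,\dots,n/2\}$. Within $A$ and within $B$ the smaller index always wins, except that $n/2$ always beats $1$. Every cross pair has margin $\frac14$. Then $A=\mathrm{TC}(\mathbf P)$.

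Let $m/n\to\infty$ and $m/n^2\to0$, and put $L=m\mu_{\min}$ and $b_i=\sum_jp_{ji}$. The number of comparisons won by $i$ has mean $Lb_i$ and variance at most $nL$. It differs from the MC count by at most the number of comparisons of $i$ on repeated pairs, which has mean at most $nL^2$. So, with probability tending to one, all but $o(n)$ items have MC count $L(b_i+o(n))$.

Apart from two items, the values $b_i/n$ are evenly spread over $[\frac38,\frac78]$ in $A$ and over $[\frac18,\frac58]$ in $B$. Hence MC misses $(\frac18+o(1))n$ members of $A$. The same holds if it counts empirical losses instead. Both algorithms below miss $o(n)$ members at these sample sizes.

## 5. The Gibbs Ranking Algorithm

> **Algorithm 1: Gibbs Ranking (GR)**
>
> **Input:** The sample, and $\gamma\in(0,\frac12)$.
>
> Set $\beta=\frac12\ln\frac{1+2\gamma}{1-2\gamma}$. Let $\mathrm{dis}(\sigma)$ be the number of comparisons whose winner is ranked below its loser by $\sigma$.
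>
> **Output:** A permutation $\hat\sigma_{\rm GR}$, drawn with probability proportional to $e^{-\beta\,\mathrm{dis}(\sigma)}$.

**Theorem 2.** *Let $A$ be a dominant set, and let $\nu$ be the total $\mu$-mass of its cross pairs with margin below $\gamma$. For every integer $t\ge1$,*
$$\Pr\big(\mathrm{inv}_A(\hat\sigma_{\rm GR})\ge t\big)\le\exp\Big(\pi\sqrt{2t/3}-mI\big(t\mu_{\min}-(1+\rho^{-1})\nu\big)\Big).$$

**Corollary 3.** *Let $A$ be a dominant set, such as $\mathrm{TC}(\mathbf P)$, with margin at least $\gamma$. Let $h\ge1$ be an integer and $\delta\in(0,1)$. If*
$$m\ge\frac1{\mu_{\min}I}\Big(\frac{2.57}h+\frac{\ln(1/\delta)}{h^2}\Big),$$
*then $\mathrm{miss}_A(\hat\sigma_{\rm GR})<h$ with probability at least $1-\delta$. For $\gamma\le\frac14$, twice this sample size suffices even if cross pairs of total mass up to $h^2\mu_{\min}/5$ have arbitrarily small margins.*

## 6. A Matching Lower Bound

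**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,\frac14]$, $\delta\in(0,\frac18]$ and $0<\mu_0\le1/\binom n2$. Let $h\ge1$ and $k$ be integers with $16h+2\le k\le n-16h$. Then there is a distribution $\mu$ with $\mu_{\min}=\mu_0$ for which the following holds.*

*Suppose an algorithm achieves $\mathrm{miss}_{\mathrm{TC}(\mathbf P)}<h$ with probability at least $1-\delta$ whenever $|\mathrm{TC}(\mathbf P)|=k$ and $|p_{ij}-\frac12|=\gamma$ for all $i\neq j$. Then*
$$m\ge\frac c{\mu_{\min}\gamma^2}\Big(\frac1h+\frac{\ln(1/\delta)}{h^2}\Big).$$

The algorithm may know $k$, $\gamma$ and $\mu$. When $\mu_0=1/\binom n2$, the distribution is uniform.

## 7. The Multiscale Semidefinite Algorithm

This algorithm repeatedly cuts the current ranking into blocks and reorders each block. Within a block, it looks for splits that agree with every sufficiently small set that could be dominant, and with every sufficiently small set that could be dominated.

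Fix $\gamma$, $\delta$ and an integer $h$ with $256\le h\le n$. The *scales* are the powers of two $\ell$ with $4h<\ell<16n$. Their number $J$ is at most $\log_2(8n/h)$. Set
$$\kappa=1+\Big\lceil\frac{\ln(1/\delta)}h\Big\rceil,\qquad\lambda=\frac{2^{95}\kappa J}{\gamma^2h},\qquad g=2\gamma\lambda.$$
At scale $\ell$, set
$$u=\frac{\ell}{2^{11}},\qquad R=42\,\ell\sqrt{\kappa\lambda},\qquad\tau=\frac{R^2\ell^3}{g^2u^6}.$$
Then $u$ is a positive integer, and $\ell\tau=441h/(2^{29}J)$ at every scale.

Let $E$ be the matrix with zeros on the diagonal and ones elsewhere. We use the norm
$$\|Z\|_\star^2=\max_{\|v_j\|\le1}\sum_i\Big\|\sum_jZ_{ij}v_j\Big\|^2=\min\Big\{\sum_j\theta_j:Z^\top Z\preceq\mathrm{Diag}(\theta)\Big\}.\tag{2}$$
Here the $v_j$ are Euclidean vectors, and the second equality is semidefinite duality. The first formula shows that passing to a submatrix cannot increase the norm.

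**Definition 5 (Relaxed dominant sets).** Let $X$ be an antisymmetric matrix indexed by a set $W$, and let $q\ge0$ be an integer. Define $\mathcal K(X,q)$ as the set of $x\in[0,1]^W$ for which there are $M,Z,\theta$ satisfying, for all $i,j\in W$:

- **(C1)** $M\succeq0$, $\;M_{ii}=x_i$, $\;0\le M_{ij}\le x_i$, and $\sum_jM_{ij}\le qx_i$.
- **(C2)** $(x_i-M_{ij})(X_{ij}-g)\ge Z_{ij}$.
- **(C3)** $\begin{pmatrix}\mathrm{Diag}(x)&Z\\Z^\top&\mathrm{Diag}(\theta)\end{pmatrix}\succeq0$ and $\sum_j\theta_j\le R^2$.

This set is compact and convex, and it contains $0$. In the intended solution, $x$ is the indicator of a dominant set of size at most $q$, the matrix $M$ is $xx^\top$, and $Z$ absorbs the sampling noise.

> **Algorithm 2: Block Ordering at scale $\ell$**
>
> **Input:** A set $W$ of $s\le\ell$ items, with the pair counts $N_{ij}$ and empirical matrix $\hat{\mathbf P}$ of one batch of comparisons.
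>
> 1. Consider symmetric matrices $\omega$ on $W$ with zero diagonal, $0\le\omega_{ij}\le N_{ij}$, and row sums at most $8\lambda\ell$. Using only the counts, minimize $\|\omega-\lambda E\|_\star$ to within $\ell\sqrt{\kappa\lambda}$.
> 2. Set $X_{ij}=\omega_{ij}(\hat p_{ji}-\hat p_{ij})$.
> 3. Call $K$ a *threshold* if it is a multiple of $6u$ and $6u\le K\le s-6u$. For each threshold, find $f_K\in[0,1]^W$ with coordinate sum $K$ that minimizes, to within $\ell\tau$,
> $$\Phi_K(f)=\max_{x\in\mathcal K(X,\,K-3u)}\langle x,\mathbf 1-f\rangle+\max_{y\in\mathcal K(-X,\,s-K-3u)}\langle y,f\rangle.$$
>
> **Output:** The items of $W$ in decreasing order of the score $\sum_Kf_K(i)$, with ties broken by index.

> **Algorithm 3: Multiscale Semidefinite (MS)**
>
> **Input:** The sample, and $\gamma,h,\delta$.
>
> If $h<256$, return the MC ranking. Otherwise, form $2J$ disjoint batches of $m'=\lfloor m/(2J)\rfloor$ comparisons, and start from the identity permutation.
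>
> For each scale $\ell$ in decreasing order, and for each offset $o\in\{0,\ell/2\}$, make one *pass*:
> - Cut the current ranking into blocks after every position congruent to $o$ modulo $\ell$.
> - Take an unused batch, and use it to reorder every block by Algorithm 2.
>
> **Output:** The final permutation $\hat\sigma_{\rm MS}$.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $A$ be a dominant set, such as $\mathrm{TC}(\mathbf P)$, with margin at least $\gamma\in(0,\frac12)$. Let $h\in[n]$ and $\delta\in(0,1)$. If*
$$m\ge\frac{C\ln^2(8n/h)}{\mu_{\min}\gamma^2}\Big(\frac1h+\frac{\ln(1/\delta)}{h^2}\Big),$$
*then $\mathrm{miss}_A(\hat\sigma_{\rm MS})<h$ with probability at least $1-\delta$. For rational $\gamma$ and $\delta$, the running time is polynomial in $n$, $m$ and their encoding lengths.*

Take uniform sampling, $\epsilon\in(0,1]$ and $h=\lceil\epsilon n\rceil$. Then $O\big(n\ln^2(8/\epsilon)/(\epsilon\gamma^2)\big)$ comparisons suffice to miss fewer than $\epsilon n$ members with probability at least $1-e^{-\epsilon n}$.

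If $\mu_{\min}$ is known and the margin is not, either algorithm can be run with the smallest $\gamma$ for which $m$ meets its sample bound.

## 8. Conclusion

We have determined, up to constants and in the range of Theorem 4, how the number of misplaced members of the top cycle trades off against the number of comparisons. The constant in Theorem 6 is very large, and we have not optimized it. We leave open whether the factor $\ln^2(8n/h)$ can be removed in polynomial time for all $h$. Our results do not address the Copeland or Markov sets.

## A. Proofs of Results in Sections 5–7

Theorem 2 is proved by comparing each permutation with the one obtained by moving $A$ to the front. Theorem 4 follows from two testing arguments. Theorem 6 needs several auxiliary results, which are collected in A.3.

### A.1. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $\sigma^\circ$ place $A$ above $B$ and keep the order of $\sigma$ within each set. Let $Q$ be the output distribution of GR conditioned on $A$ being at the top. Dropping terms from the normalizing constant gives
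$$\Pr\big(\mathrm{inv}_A(\hat\sigma_{\rm GR})\ge t\mid\text{sample}\big)\le\sum_{\sigma_0}Q(\sigma_0)\sum_{\substack{\sigma:\ \sigma^\circ=\sigma_0\\ \mathrm{inv}_A(\sigma)\ge t}}e^{-\beta(\mathrm{dis}(\sigma)-\mathrm{dis}(\sigma_0))}.\tag{3}$$
Cross comparisons contribute the same amount to $\mathrm{dis}(\sigma_0)$ for every $\sigma_0$ with $A$ at the top. Hence $Q$ depends only on the other comparisons.

Condition on those other comparisons and on their places in the sample. This fixes $Q$ and the number $m_\times$ of cross comparisons. The cross comparisons remain independent, with pairs drawn from $\mu/\mu_\times$, where $\mu_\times$ is the total mass of the cross pairs.

Fix $\sigma$ with $\mathrm{inv}_A(\sigma)=r$. The exponential in (3) is a product over the cross comparisons. A comparison of an inverted pair $(a,b)$ contributes $e^{-\beta}$ if $a$ wins and $e^\beta$ otherwise. Every other comparison contributes 1.

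The mean contribution $p_{ba}e^{-\beta}+p_{ab}e^\beta$ is at most $\rho$ if the margin is at least $\gamma$. It is always at most $\cosh\beta=1+I/\rho$. So each cross comparison has mean contribution at most $1-z_r/\mu_\times$, where
$$z_r=I\big(r\mu_{\min}-(1+\rho^{-1})\nu\big).$$

For fixed $\sigma_0$, the permutation $\sigma$ is determined by how many members of $B$ precede each successive member of $A$. These numbers are nondecreasing and sum to $r$. There are therefore at most $\mathrm{par}(r)$ choices, where $\mathrm{par}$ counts integer partitions. Since $m_\times\sim\mathrm{Bin}(m,\mu_\times)$, the expectation of (3) is at most
$$\sum_{r=t}^{k(n-k)}\mathrm{par}(r)(1-z_r)^m\le e^{mI(1+\rho^{-1})\nu}\sum_{r\ge t}\mathrm{par}(r)e^{-\xi r},\qquad \xi=mI\mu_{\min}.$$

For $y>0$, Euler's product gives
$$\ln\sum_{r\ge0}\mathrm{par}(r)e^{-yr}=\sum_{j\ge1}\frac1{j(e^{jy}-1)}\le\frac{\pi^2}{6y}.$$
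Take $y=\pi/\sqrt{6t}$. If $\xi\le y$, the bound in the theorem is at least 1. Otherwise,
$$\sum_{r\ge t}\mathrm{par}(r)e^{-\xi r}\le e^{-(\xi-y)t+\pi^2/(6y)}=e^{\pi\sqrt{2t/3}-\xi t}.\qquad\square$$

*Proof of Corollary 3.* Apply (1) and Theorem 2 with $t=h^2$, using $\pi\sqrt{2/3}<2.57$. For the last assertion, note that $1+\rho^{-1}\le\frac52$ when $\gamma\le\frac14$. $\square$

### A.2. Proof of Theorem 4

We use two standard inequalities for distributions $\mathbb P,\mathbb P'$ and an event $F$ (Tsybakov, 2009, Chapter 2):
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')/2},\qquad \mathbb P(F)+\mathbb P'(F^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.\tag{4}$$

*Proof.* Put $d=16h$. List the items in three groups: a core $c_1,\dots,c_{k-d}$, then a set $U$ made of $d$ disjoint couples, then the rest. Give mass $\mu_0$ to every pair inside $U\cup\{c_1\}$, and spread the remaining mass evenly over the other pairs.

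Let $T\subset U$ contain one item from each couple. Define $\mathbf P_T$ by letting earlier items beat later ones, except that every member of $T$ beats $c_1$ and all of $U\setminus T$. All winning probabilities are $\frac12+\gamma$.

The core together with $T$ is dominant. It is strongly connected through the cycles $c_1\succ c_j\succ i\succ c_1$, for $j\ge2$ and $i\in T$. So it is the top cycle, and it has size $k$.

Each pair on which two such matrices differ adds
$$m\mu_0\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16m\mu_0\gamma^2$$
to the KL divergence between their sample distributions.

*The term $1/h$.* Call a couple wrong if its member in $T$ is ranked below its other member. In a wrong couple, either the first is outside the top $k$ or the second is inside. So the number of wrong couples is at most twice the number of missed items. Its expectation is thus at most $2(h-1)+\delta d<d/4$.

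Let $\Delta$ be the largest total variation distance between instances that differ in one couple. For uniformly random $T$, each couple is wrong with probability at least $(1-\Delta)/2$. Hence $\Delta>\frac12$. Two such instances differ on at most $4d$ pairs, so (4) gives $64d\,m\mu_0\gamma^2>\frac12$.

*The term $\ln(1/\delta)/h^2$.* The top cycles of $\mathbf P_T$ and $\mathbf P_{U\setminus T}$ have $k+d$ items in their union. No ranking can miss fewer than $h$ members of both. The two matrices differ on at most $\binom{2d+1}2\le3d^2$ pairs. By (4),
$$48d^2m\mu_0\gamma^2\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta.$$
Averaging the two lower bounds on $m$ completes the proof. $\square$

### A.3. Auxiliary Results Needed for Proof of Theorem 6

There are three steps:

1. With high probability, the true sets satisfy Definition 5 (Proposition 10).
2. For every antisymmetric $X$, a good split exists at each threshold (Proposition 13).
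3. These splits nearly separate $A$ from $B$ within a block, so that a pass improves the ranking (Proposition 14 and Lemma 15).

Fix a scale $\ell$ and a set $W$ of $s\le\ell$ items, and write $D=\lambda\ell$.

**Theorem 7 (Nesterov, 1998).** *For every positive semidefinite matrix $S$,*
$$\max_{\|v_j\|\le1}\sum_{i,j}S_{ij}\langle v_i,v_j\rangle\le\frac\pi2\max_{v_j\in\{\pm1\}}v^\top Sv.$$

Taking $S=Z^\top Z$ gives $\|Z\|_\star\le\sqrt{\pi/2}\,\max_{v_j\in\{\pm1\}}\|Zv\|_2$.

**Lemma 8.** *Suppose that at most $\ell$ independent variables $Y_i$ satisfy $\Pr(|Y_i|\ge z)\le2e^{-z^2/V}$ for all $z\geq0$. Then*
$$\Pr\Big(\sum_iY_i^2\ge8V\kappa\ell\Big)\le3^{-\ell}e^{-\kappa\ell}.$$

*Proof.* Integrating the tail gives $\mathbb E\,e^{Y_i^2/(2V)}\le3$. By Markov's inequality the probability is at most $3^\ell e^{-4\kappa\ell}$. Finally, $9\le e^{3\kappa}$. $\square$

**Lemma 9.** *Suppose $m'\mu_{\min}\ge2\lambda$. With probability at least $1-6e^{-\kappa\ell}$, the minimum in Step 1 of Algorithm 2 is at most $25\ell\sqrt{\kappa\lambda}$.*

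*Proof.* First replace the counts by a symmetric matrix $G$ on $W$ with zero diagonal and independent $\mathrm{Poisson}(\lambda)$ entries above the diagonal. Let $H$ be the set of rows of $G$ with sum greater than $7D$.

Put $r=\lceil\kappa\ell/D\rceil$. The total count on pairs meeting a fixed set of $r$ items is Poisson with mean at most $Dr$. If the set lies in $H$, this count exceeds $3.5Dr$. A Chernoff bound and a union bound give
$$\Pr(|H|\ge\kappa\ell/D)\le2^\ell e^{(e-1-3.5)Dr}\le e^{-\kappa\ell}.\tag{5}$$

Let $\Gamma$ be the upper or the lower triangular part of $G-\lambda E$. Its rows are independent. For $v\in\{-1,0,1\}^W$ and $|t|\le1$, the Poisson moment generating function gives $\mathbb E\,e^{t(\Gamma v)_i}\le e^{Dt^2}$. Put $Y_i=\min\{|(\Gamma v)_i|,8D\}$. Choosing $t=\pm z/(8D)$ for $z\le 8D$ shows that $Y_i$ meets the hypothesis of Lemma 8 with $V=10D$.

For $i\notin H$ we have $|(\Gamma v)_i|\le8D$, so the truncation has no effect. Take a union bound over $v$ and the two triangular parts. With probability at least $1-2e^{-\kappa\ell}$,
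$$\Big(\sum_{i\notin H}\big((G-\lambda E)v\big)_i^2\Big)^{1/2}\le2\sqrt{80\kappa D\ell}\qquad\text{for all }v\in\{-1,0,1\}^W.\tag{6}$$

Suppose that (6) holds and $|H|<\kappa\ell/D$. Obtain $\omega$ from $G$ by zeroing the rows and columns in $H$. Its row sums are at most $7D$. Given a sign vector $v$, apply (6) with its coordinates in $H$ set to zero. Accounting separately for the columns and rows in $H$, we get
$$\|(\omega-\lambda E)v\|_2\le2\sqrt{80\kappa D\ell}+\lambda|H|\sqrt\ell+D\sqrt{|H|}\le(2\sqrt{80}+2)\,\ell\sqrt{\kappa\lambda}.$$
Theorem 7 then gives $\|\omega-\lambda E\|_\star\le25\ell\sqrt{\kappa\lambda}$. So suitable weights $\omega\le G$ exist except with probability $3e^{-\kappa\ell}$.

Now extend the batch to an infinite independent sequence, and draw an independent $m^*\sim\mathrm{Poisson}(m'/2)$. The pair counts among the first $m^*$ comparisons are independent Poisson variables with means at least $\lambda$. They can therefore be thinned to a copy of $G$.

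The event $m^*\le m'$ is independent of the batch, has probability at least $\frac12$, and implies $G\le N$. So the batch fails to admit suitable weights with probability at most $6e^{-\kappa\ell}$. $\square$

Call $W$ *regular* for a batch if both of the following hold:

- $\mathbf 1_{A\cap W}\in\mathcal K(X,q)$ for all $q\ge|A\cap W|$.
- $\mathbf 1_{B\cap W}\in\mathcal K(-X,q)$ for all $q\ge|B\cap W|$.

**Proposition 10.** *Suppose that $A$ has margin at least $\gamma$ and $m'\mu_{\min}\ge2\lambda$. Then $W$ is regular with probability at least $1-8e^{-\kappa\ell}$.*

*Proof.* Condition on counts for which the conclusion of Lemma 9 holds. Then $\omega$ is fixed, and $\|\omega-\lambda E\|_\star\le26\ell\sqrt{\kappa\lambda}$. For cross pairs $(a,b)$ in $W$, put
$$\Xi_{ab}=X_{ab}-\mathbb EX_{ab},\qquad Z_{ab}=\Xi_{ab}+2\gamma(\omega_{ab}-\lambda).$$
Set all other entries of $\Xi$ and $Z$ to zero. Since $\mathbb EX_{ab}\ge2\gamma\omega_{ab}$, we have $X_{ab}-g\ge Z_{ab}$.

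The rows of $\Xi$ are independent. For a sign vector $v$, each comparison of $\{a,b\}$ contributes to $(\Xi v)_a$ a term whose range has length $2\omega_{ab}/N_{ab}$. The squares of these lengths sum to at most $4\sum_b\omega_{ab}\le32D$. By Hoeffding's inequality, Lemma 8 applies with $V=16D$.

A union bound over $v$ and Theorem 7 give $\|\Xi\|_\star\le15\ell\sqrt{\kappa\lambda}$, except with probability $e^{-\kappa\ell}$. The same holds for $\Xi^\top$. When both bounds hold, $\|Z\|_\star\le R$ and $\|Z^\top\|_\star\le R$.

Take $x=\mathbf 1_{A\cap W}$ and $M=xx^\top$. Conditions (C1) and (C2) hold by construction. Condition (C3) follows from (2) and a Schur complement. For $\mathbf 1_{B\cap W}$ and $-X$, use $Z^\top$ in the same way. $\square$

The rest of this subsection is deterministic. By Cauchy–Schwarz for the form in (C3), any Euclidean vectors $\phi_i,\psi_j$ satisfy
$$\Big|\sum_{i,j}Z_{ij}\langle\phi_i,\psi_j\rangle\Big|\le R\Big(\sum_ix_i\|\phi_i\|^2\Big)^{1/2}\max_j\|\psi_j\|.\tag{7}$$
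This also holds when $i$ and $j$ range over subsets of $W$. We write $M_{ij}=\langle z_i,z_j\rangle$, so that $\|z_i\|^2=x_i$. For $x_i>0$, put
$$c_{ij}=1-M_{ij}/x_i\in[0,1].$$

**Lemma 11.** *If $X$ is antisymmetric and $x\in\mathcal K(X,q)$, then fewer than $q+2u$ coordinates of $x$ exceed $\tau$.*

*Proof.* Suppose that some set $T$ of $q+2u$ items has $\tau':=\min_{i\in T}x_i>\tau$. Multiply (C2) by the nonnegative number
$$\frac{c_{ji}}{x_i}=\frac1{x_i}-\Big\langle\frac{z_i}{x_i},\frac{z_j}{x_j}\Big\rangle,$$
and sum over $i,j\in T$. The left side becomes $\sum c_{ij}c_{ji}(X_{ij}-g)$, in which the terms involving $X$ cancel by antisymmetry. By (7), each of the two terms on the right has absolute value at most $R\sqrt{\ell/\tau'}$. Thus
$$g\sum_{i,j\in T}c_{ij}c_{ji}\le2R\sqrt{\ell/\tau'}.\tag{8}$$

Let $T_0$ consist of the $u$ items of $T$ with the smallest coordinates, and let $T_1=T\setminus T_0$. For $i\in T_0$ and $j\in T_1$ we have $c_{ji}\ge c_{ij}$. By (C1), $\sum_{j\in T_1}c_{ij}\ge|T_1|-q=u$. Cauchy–Schwarz now gives $\sum_{j\in T_1}c_{ij}c_{ji}\ge u^2/\ell$ for each $i\in T_0$.

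Counting both orders of each pair, the sum in (8) is at least $2u^3/\ell$. This forces $\tau'\le R^2\ell^3/(g^2u^6)=\tau$, a contradiction. $\square$

**Lemma 12.** *Let $x\in\mathcal K(X,q)$ and $y\in\mathcal K(-X,q')$, where $q+q'=s-6u$. Let $T=\{i:x_i>\tau\text{ and }y_i>\tau\}$. Then*
$$\sum_{i\in T}\min\{x_i,y_i\}\le2\ell\tau.$$

*Proof.* Use primes for the objects attached to $y$. Put $w_i=\min\{x_i,y_i\}$ and $\Lambda=\sum_{i\in T}w_i$. By Lemma 11, there is a set $Q$ of $u$ items on which both $x$ and $y$ are at most $\tau$.

Multiply (C2) for $x$ by $w_ic'_{ij}/x_i$, and multiply (C2) for $y$ by $w_ic_{ij}/y_i$. Add the two inequalities and sum over $(i,j)\in T\times Q$. The terms involving $X$ cancel, leaving
$$2g\sum_{T\times Q}w_ic_{ij}c'_{ij}\le\Big|\sum_{T\times Q}Z_{ij}\frac{w_ic'_{ij}}{x_i}\Big|+\Big|\sum_{T\times Q}Z'_{ij}\frac{w_ic_{ij}}{y_i}\Big|.\tag{9}$$

To bound the first sum on the right, write
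$$\frac{w_ic'_{ij}}{x_i}=\frac{w_i}{x_i}-\Big\langle\frac{w_iz_i'}{x_iy_i},z'_j\Big\rangle.$$
We have
$$\sum_{i\in T}\frac{w_i^2}{x_i}\le\Lambda,\qquad\sum_{i\in T}\frac{w_i^2}{x_iy_i}\le\frac\Lambda\tau,\qquad\max_{j\in Q}\|z_j'\|\le\sqrt\tau.$$
Two applications of (7) bound that sum by $2R\sqrt\Lambda$. The second sum has the same bound by symmetry.

For the left side of (9), use $c_{ij}c'_{ij}\ge1-M_{ij}/x_i-M'_{ij}/y_i$. By (C1),
$$\sum_{T\times Q}\frac{w_iM_{ij}}{x_i}\le\sum_{j\in Q}\sum_iM_{ij}\le qu\tau,$$
and the corresponding sum for $M'$ is at most $q'u\tau$. Since $q+q'\le\ell$, inequality (9) gives
$$gu(\Lambda-\ell\tau)\le2R\sqrt\Lambda.$$
If $\Lambda>2\ell\tau$, it follows that $\Lambda<16R^2/(g^2u^2)=16(u/\ell)^4\ell\tau<\ell\tau$, which is impossible. $\square$

**Proposition 13.** *For every threshold $K$, Algorithm 2 finds $f_K$ with $\Phi_K(f_K)\le4\ell\tau$.*

*Proof.* Fix $x\in\mathcal K(X,K-3u)$ and $y\in\mathcal K(-X,s-K-3u)$. Consider the disjoint sets
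$$\{i:x_i>\tau,\ x_i\ge y_i\}\qquad\text{and}\qquad\{i:y_i>\tau,\ y_i>x_i\}.$$
By Lemma 11, their sizes are below $K$ and $s-K$ respectively. So some set $S$ of size $K$ contains the first and avoids the second.

Each item contributes to $\langle x,\mathbf 1-\mathbf 1_S\rangle+\langle y,\mathbf 1_S\rangle$ either $\min\{x_i,y_i\}$ or at most $\tau$. By Lemma 12, the total is at most $3\ell\tau$.

The payoff $\langle x,\mathbf 1-f\rangle+\langle y,f\rangle$ is affine in $f$ and in $(x,y)$, and both range over compact convex sets. The minimax theorem therefore gives $\min_f\Phi_K(f)\le3\ell\tau$. The optimization tolerance adds at most $\ell\tau$. $\square$

Put $e_0=\lfloor3000\,\ell\tau\rfloor$. This number is the same at every scale, and
$$e_0\le\frac h{256J}.\tag{10}$$

**Proposition 14.** *If $W$ is regular, then apart from at most $e_0$ exceptional items, the output of Algorithm 2 has the following properties:*

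- *Each member of $A\cap W$ is preceded by at most $54u+e_0$ members of $B\cap W$.*
- *Each member of $B\cap W$ is followed by at most $54u+e_0$ members of $A\cap W$.*

*Proof.* Let $\alpha=|A\cap W|$ and $\eta=4\ell\tau$. In this proof $a$ ranges over $A\cap W$ and $b$ over $B\cap W$.

Call a threshold *low* if $K\le\alpha-3u$ and *high* if $K\ge\alpha+3u$. There are fewer than 342 thresholds, and at most one is neither low nor high. Both maxima in $\Phi_K$ are nonnegative. So regularity and Proposition 13 give
$$\sum_bf_K(b)\le\eta\quad\text{for low }K,\qquad\sum_a(1-f_K(a))\le\eta\quad\text{for high }K.\tag{11}$$

Call $a$ exceptional if $\sum_{K\text{ high}}(1-f_K(a))>\frac12$. Call $b$ exceptional if $\sum_{K\text{ low}}f_K(b)>\frac12$. By (11), at most $684\eta$ items are exceptional.

Let $r$ be the number of high thresholds. A non-exceptional $a$ has score at least $r-\frac12$, and a non-exceptional $b$ has score at most $r+\frac32$. If such a $b$ precedes such an $a$, both scores lie between these values. In that case
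$$\sum_{K\text{ low}}f_K(a)\le2,\qquad\sum_{K\text{ high}}(1-f_K(b))\le2.\tag{12}$$

We show that at most $54u+3\eta$ items $a$ satisfy the first inequality in (12). This is clear if $\alpha<30u$. Otherwise, the three largest multiples of $6u$ not exceeding $\alpha-6u$ are low thresholds. Their distances from $\alpha$ sum to at most $54u$. For each of them, (11) gives
$$\sum_a(1-f_K(a))=\alpha-K+\sum_bf_K(b)\le\alpha-K+\eta.$$
An item $a$ satisfying (12) contributes at least 1 to the total of these three sums, which proves the bound.

Likewise, at most $54u+3\eta$ items $b$ satisfy the second inequality. This is clear if $s-\alpha<30u$. Otherwise, use the three smallest multiples of $6u$ that are at least $\alpha+6u$. They are high thresholds, and each satisfies $\sum_bf_K(b)\le K-\alpha+\eta$.

A non-exceptional item is therefore in the wrong order with at most $54u+687\eta$ items of the other set. All the counts are integers and $687\eta\le3000\,\ell\tau$, which gives the stated bounds. $\square$

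We now track the whole ranking. For an integer $v\ge0$, call an item *$v$-stray* if it lies in $A$ at a position greater than $k+v$, or in $B$ at a position at most $k-v$. A ranking is *$(v,e)$-separating* if it has at most $e$ such items.

A block at scale $\ell$ is *central* if it meets the positions $(k-\ell/4,\,k+\ell/4]$. Each pass has at most two central blocks.

**Lemma 15.** *Suppose that a pass at scale $\ell$ and offset $o$ starts from a $(v,e)$-separating ranking with $v\le\ell/4$, and that its central blocks are regular. Put $t=54u+e_0$.*

*(i) The resulting ranking is $(v+e+t,\ e+2e_0)$-separating.*

*(ii) If $k$ is at distance at least $\ell/4$ from $o+\ell\mathbb Z$, it is $(e+t,\ e+2e_0)$-separating.*

*Proof.* Set aside the items that were $v$-stray, together with the exceptional items of the central blocks. There are at most $e+2e_0$ of these. Let $a\in A$ be any other item.

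If the block of $a$ is not central, it lies within the first $k-\ell/4$ positions, and $a$ stays there. Otherwise, let the block occupy positions $(p,p']$ and contain $\alpha$ members of $A$. By Proposition 14, the new position of $a$ is at most $p+\alpha+t$.

Since $a$ was not $v$-stray, we have $p<k+v$. At most $e$ members of $A$ lay beyond position $k+v$, so $p+\alpha\le k+v+e$. This gives (i).

In case (ii), either $p=0$ or $p\le k-\ell/4\le k-v$. The first $p$ positions then held at least $p-e$ members of $A$. Hence $p+\alpha\le k+e$, which gives (ii).

The argument for members of $B$ is the same with the order of positions reversed. $\square$

### A.4. Proof of Theorem 6

*Proof.* **Small $h$.** Let $h<256$. The moment calculation in A.1 shows that a cross pair lacks a strict empirical majority for its member of $A$ with probability at most $e^{-m\mu_{\min}I}$. If every cross pair has such a majority, MC ranks $A$ first. So $m\ge\ln(n^2/\delta)/(2\mu_{\min}\gamma^2)$ suffices. The hypothesis implies this for a large enough $C$.

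**Regularity of the central blocks.** Now let $h\ge256$. For large enough $C$, the hypothesis gives $m\ge6J\lambda/\mu_{\min}$. Since $\lambda/\mu_{\min}\ge1$, it follows that $m'\mu_{\min}\ge2\lambda$.

The blocks of a pass are determined by earlier batches, so Proposition 10 applies to them conditionally. Each scale has at most four central blocks. The probability that some central block is not regular is thus at most
$$32\sum_{\text{scales }\ell}e^{-\kappa\ell}\le64e^{-4\kappa h}\le\delta.$$
Assume from now on that all central blocks are regular.

**Induction over the scales.** We apply Lemma 15 pass by pass. The parameter $e$ starts at 0 and grows by $2e_0$ in each pass, so $e\le4Je_0$ throughout. Every scale has $u>h/512$. With (10), this gives
$$e+t\le54u+5Je_0\le64u=\ell/32.$$

We claim that each scale $\ell$ starts from an $(\ell/8,e)$-separating ranking. This holds for the largest scale, which is at least $8n$. The distances from $k$ to $\ell\mathbb Z$ and to $\ell/2+\ell\mathbb Z$ add up to $\ell/2$. So at least one of the two passes meets the condition of Lemma 15(ii).

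- If the first pass does, we may take $v=\ell/32$ after it and $v=\ell/16$ after the second.
- If the second pass does, we may take $v=\ell/8+\ell/32\le\ell/4$ after the first and $v=\ell/32$ after the second.

In either case the scale ends with an $(\ell/16,e)$-separating ranking, for the updated $e$. This proves the claim for the next scale.

The smallest scale is at most $8h$. A $(v,e)$-separating ranking misses at most $v+e$ members of $A$. Hence
$$\mathrm{miss}_A(\hat\sigma_{\rm MS})\le\frac h2+4Je_0\le\frac h2+\frac h{64}<h.$$

**Running time.** We use two consequences of the ellipsoid method (Grötschel et al., 1988, Chapter 4):

- A linear function can be approximately maximized in polynomial time over a convex body with known inner and outer balls and a polynomial-time weak separation oracle.
- A Lipschitz convex function that can be approximately evaluated in polynomial time can be approximately minimized in polynomial time over an explicit polytope.

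By (2), $\|\cdot\|_\star$ can be evaluated to any accuracy. This handles Step 1 of Algorithm 2.

For Step 3, regard (C1)–(C3) as constraints on $(M,Z,\theta)$, with $x$ the diagonal of $M$. The feasible region is bounded, and the algorithm uses only $q\ge3$. Put $b=g+\max_{i,j}|X_{ij}|$ and $\varepsilon=\min\{\frac12,R^2/(16b^2\ell^3)\}$. The point
$$M_{ii}=\varepsilon,\qquad M_{ij}=\frac\varepsilon{2\ell}\ \ (i\ne j),\qquad Z_{ij}=-2\varepsilon b,\qquad\theta_j=\frac{R^2}{2\ell}$$
is strictly feasible. It is the centre of a feasible ball whose radius has polynomial encoding length. So $\Phi_K$ can be evaluated, and then minimized, to the required accuracy in polynomial time. The algorithm solves $O(nJ)$ such problems. $\square$
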